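# On Compact Fan–Browder Maps and Quasi-Equilibrium Problems in Noncompact G-Convex Spaces

Claude

*Autonomous unpublished manuscript*

## 0. INTRODUCTION

Given multimaps $S:X\multimap X$, $T:X\multimap Y$ and a function $f:X\times Y\times X\to\overline{\mathbb R}$, the *generalized quasi-equilibrium problem* asks for

(GQEP) $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with $f(\hat x,\hat y,u)\ge0$ for all $u\in S(\hat x)$.

Lin and Park [13] treated it in two settings. For admissible convex subsets of topological vector spaces, only the maps need to be compact, and $T$ may be acyclic. For $G$-convex spaces, which have no linear structure, $X$ itself must be compact and $T$ must have a continuous selection. Their noncompact collectively fixed point theorem still places every finite set in a compact $G$-convex set.

Behind this difference lies a problem of Ben-El-Mechaiekh [3, 4]:

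(P) Let $F:X\multimap X$ have nonempty convex values and open fibers. Does $F$ have a fixed point if its range lies in a compact subset of $X$?

The answer is affirmative in locally convex spaces [5], also for families of maps [9]. For arbitrary topological vector spaces it follows, by a continuous selection, from Cauty's work on the Schauder conjecture [7, 8]; see [17] for this circle of problems. That route is closed for $G$-convex spaces, where the Schauder theorem is false. There Park [16] obtained partial answers, which assume local convexity or give fixed points only of $F^n$ for $n\ge2$. He also proved the collectively fixed point theorem for arbitrary families of compact $G$-convex spaces [15]. To our knowledge, (P) has remained open for $G$-convex spaces.

In this paper we prove the following.

1. Problem (P) has an affirmative answer in every Hausdorff $G$-convex space. This holds for arbitrary families of compact maps, which may also depend on the values of an acyclic map (Theorem 1).
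2. For a single map, it suffices that some iterate be compact. More generally, it suffices that one compact set attract all trajectories, provided that this set is invariant or that the sets $\Gamma_A$ defining the convexity are compact (Theorem 2).
3. For constraint maps with open fibers, these results solve GQEPs with acyclic $T$ on noncompact $G$-convex spaces (Theorems 3 and 4). As in [13], the constraint is met in a closed form, such as $\hat x\in\overline{S(\hat x)}$.
4. Theorem 1 is false for Park's KKM spaces (Example 1). So it is not a formal consequence of the KKM principle.

Two ideas are borrowed from asymptotic fixed point theory [6, 11, 14]: a map which is nilpotent on reduced cohomology has Lefschetz number one, and an attractor can often be enlarged to an invariant compact set. In a $G$-convex space, however, the singular simplices attached to different finite sets are unrelated, so there is no single map to iterate. We work instead with a net of operators on the cohomology of one fixed nerve, and use the stabilization of their linear spans. Cauty's results are not used.

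## 1. PRELIMINARIES

All spaces are Hausdorff. A *map* $F:Z\multimap X$ has nonempty values, and its *fibers* are the sets $F^-(x)=\{z:x\in F(z)\}$. It is *compact* if $F(Z)$ lies in a compact subset of $X$.

Let $\langle D\rangle$ be the set of nonempty finite subsets of a set $D$. For $A\in\langle D\rangle$, let $\Delta_A$ be the simplex of probability vectors on $A$. We regard $\Delta_J$ as a face of $\Delta_A$ when $J\subset A$, and write $\operatorname{supp}t$ for the support of $t\in\Delta_A$.

A *$G$-convex space* $(X,D;\Gamma)$ [19] consists of a space $X$, a nonempty set $D$, and a map $\Gamma:\langle D\rangle\multimap X$ such that each $A\in\langle D\rangle$ admits a continuous function
$$\phi_A:\Delta_A\to X\quad\text{with}\quad\phi_A(\Delta_J)\subset\Gamma_J\quad\text{for all }J\in\langle A\rangle .$$
We fix these functions. No relation between $\phi_J$ and $\phi_A|\Delta_J$ is assumed.

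If $D=X$, we write $(X,\Gamma)$. A set $C\subset X$ is then *$G$-convex* if $\Gamma_A\subset C$ for all $A\in\langle C\rangle$. A function $g$ is *$G$-quasi-convex* if all sets $\{g<r\}$ are $G$-convex, and *$G$-quasi-concave* if $-g$ is $G$-quasi-convex. A convex subset of a topological vector space (t.v.s.) is a $G$-convex space with $\Gamma_A=\operatorname{co}A$.

A map $F:Z\multimap X$ from a space $Z$ is a *$\Phi$-map* if $Z$ has an open cover $(U_y)_{y\in D}$ such that
$$\Gamma_J\subset F(z)\quad\text{whenever }J\in\langle D\rangle\text{ and }z\in U_J:=\bigcap_{y\in J}U_y.\tag{1}$$
If $D=X$, every map with $G$-convex values and $Z=\bigcup_y\operatorname{Int}F^-(y)$ is a $\Phi$-map. This includes maps with $G$-convex values and open fibers.

For $A\in\langle D\rangle$, the *nerve* $N(A)$ is the union of the faces $\Delta_J\subset\Delta_A$ with $U_J\ne\emptyset$. A continuous function $p:L\to\Delta_A$ on a set $L\subset Z$ is *subordinate* to the cover if $z\in U_{\operatorname{supp}p(z)}$ for all $z\in L$. Every compact $L$ has such a function for some $A$, by a partition of unity. Two subordinate functions $L\to\Delta_A$ are homotopic in $N(A)$ along line segments. By (1), a subordinate function satisfies
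$$\phi_{A'}(p(z))\in F(z)\quad\text{for all }z\in L\text{ and all finite }A'\supset A.\tag{2}$$

Let $H^*$ denote Čech cohomology with rational coefficients, and put $\widetilde H=H^*/\mathbb Q\cdot1$. A nonempty compact space is *acyclic* if its $\widetilde H$ vanishes. A *Vietoris function* is a closed continuous surjection $q:Z\to X$ with compact acyclic point inverses. We write $Z_L=q^{-1}(L)$; this set is compact if $L$ is.

If $P$ is compact and $\psi:P\to X$ is continuous, the *pullback* $\{(t,z)\in P\times Z:\psi(t)=q(z)\}$ is compact, and its projection onto $P$ is a Vietoris function. A map $T:X\multimap Y$ is *acyclic* if it is upper semicontinuous (u.s.c.) with compact acyclic values. The projection of its graph $\operatorname{Gr}(T)$ onto $X$ is then a Vietoris function.

We need the Vietoris–Begle theorem and the Eilenberg–Montgomery coincidence theorem.

**THEOREM 0** [1, 2, 10, 12].

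(a) *A Vietoris function between compact spaces induces an isomorphism on $H^*$.*

(b) *Let $W$ be compact, $N$ a compact polyhedron, $\alpha:W\to N$ a Vietoris function, and $\beta:W\to N$ continuous. If*
$$\sum_k(-1)^k\operatorname{tr}\big((\alpha^*)^{-1}\beta^*\mid H^k(N)\big)\ne0,$$
*then $\alpha(w)=\beta(w)$ for some $w\in W$.*

We use it in the following form.

**LEMMA 1.** *Let $q:Z\to X$ be a Vietoris function, $K\subset X$ a nonempty compact set, and $N$ a compact polyhedron. Let $p:Z_K\to N$ and $\psi:N\to K$ be continuous, and put*
$$M=\psi^*\big((q|Z_K)^*\big)^{-1}p^*:\widetilde H(N)\to\widetilde H(N).$$

(i) *If $W$ is compact and $t:W\to N$, $z:W\to Z_K$ are continuous with $qz=\psi t$, then $(pz)^*=t^*M$.*

(ii) *If $M$ is nilpotent, then $q(\hat z)=\psi(p(\hat z))$ for some $\hat z\in Z_K$.*

*Proof.* Assertion (i) follows from $z^*(q|Z_K)^*=t^*\psi^*$. For (ii), let $W$ be the pullback of $q$ along $\psi$, with projections $t$ and $z$. By (i), $(t^*)^{-1}(pz)^*$ induces $M$ on $\widetilde H(N)$, and it fixes the class $1$. Its Lefschetz number is therefore $1$. Theorem 0(b) gives a point of $W$ at which $t=pz$. ∎

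## 2. A COLLECTIVELY FIXED POINT THEOREM FOR COMPACT MAPS

Our main result is the following. Taking $Z=X$ and $q=\mathrm{id}$ gives a collectively fixed point.

**THEOREM 1.** *Let $(X_i,D_i;\Gamma_i)_{i\in I}$ be any family of $G$-convex spaces, $X=\prod_{i\in I}X_i$, and $q=(q_i):Z\to X$ a Vietoris function. For each $i\in I$, let $F_i:Z\multimap X_i$ be a compact $\Phi$-map. Then there exists a $\hat z\in Z$ such that*
$$q_i(\hat z)\in F_i(\hat z)\qquad\text{for all }i\in I.$$

*Proof.* Choose compact sets $K_i\supset F_i(Z)$ and put $K=\prod_iK_i$. Let $\phi^i_A$ denote the simplices of $X_i$, and $N_i(A)$ the nerves of the cover belonging to $F_i$. By (1),
$$\phi^i_A(N_i(A))\subset K_i\qquad\text{for all }A\in\langle D_i\rangle.\tag{3}$$
Choose $A_i^0\in\langle D_i\rangle$ and a subordinate function $p_i:Z_K\to N_i:=N_i(A^0_i)$.

*Step 1: choice of the simplices.* For finite $B\supset A_i^0$, put
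$$G_i(B)=\sum_{A\supset B}\operatorname{im}\big[(\phi^i_A|N_i)^*:H^*(K_i)\to H^*(N_i)\big].$$
These subspaces of the finite-dimensional space $H^*(N_i)$ decrease as $B$ grows. Choose $B_i$ for which $G_i:=G_i(B_i)$ has least dimension. Then
$$G_i(B)=G_i\qquad\text{for all finite }B\supset B_i.\tag{4}$$
Put $\psi_i=\phi^i_{B_i}$ and
$$R_i=\{z\in Z_K:q_i(z)=\psi_i(p_i(z))\}.$$
By (2), any point of $\bigcap_iR_i$ is a solution. The sets $R_i$ are closed in the compact space $Z_K$. So it suffices to show that $\bigcap_{i\in I_0}R_i\neq\emptyset$ for each nonempty finite $I_0\subset I$.

Fix $I_0$, and fix points $c_i\in K_i$ for $i\notin I_0$. Put
$$N=\prod_{i\in I_0}N_i,\qquad\Delta=\prod_{i\in I_0}\Delta_{B_i},\qquad K^0=\prod_{i\in I_0}K_i,\qquad p=(p_i)_{i\in I_0}:Z_K\to N.$$
Let $\psi:\Delta\to X$ have coordinates $\psi_i(t_i)$ for $i\in I_0$ and $c_i$ for $i\notin I_0$. Then $\psi(N)\subset K$ by (3). Let $M$ be the operator of Lemma 1 for $p$ and $\psi|N$. Let $G\subset\widetilde H(N)$ be spanned by the classes of the cross products $\times_{i\in I_0}a_i$ with $a_i\in G_i$.

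*Step 2: the image of $M$ lies in $G$.* The function $\psi|N$ factors through $\prod_{i\in I_0}(\psi_i|N_i):N\to K^0$. By the Künneth formula for compact spaces, $H^*(K^0)$ is spanned by cross products. Hence the image of $(\psi|N)^*$ lies in $G$, and so does that of $M$.

*Step 3: $M$ vanishes on $G$.* Let $W$ be the pullback of $q$ along $\psi:\Delta\to X$, with projections $t$ and $z$, and let $W_0=t^{-1}(N)$. By Theorem 0(a), $W$ is acyclic and $t:W_0\to N$ induces an isomorphism.

The set $z(W)$ is compact. For each $i\in I_0$, choose a finite $B_i'\supset B_i$ and a function $p_i':z(W)\to N_i(B_i')$ subordinate to the cover of $F_i$. Put $p'=(p'_i)_{i\in I_0}$.

Now take arbitrary finite sets $A_i\supset B_i'$ for $i\in I_0$. By (3), we have a continuous function
$$\theta=\prod_{i\in I_0}\phi^i_{A_i}:\ \prod_{i\in I_0}N_i(A_i)\to K^0.$$
On $W_0$, the functions $pz$ and $p'z$ are homotopic in $\prod_{i\in I_0}N_i(A_i)$. The function $\theta p'z$ is defined on the whole acyclic space $W$. Therefore $\theta pz:W_0\to K^0$ induces zero on $\widetilde H$. By Lemma 1(i), $t^*M(\theta|N)^*=0$, and hence $M(\theta|N)^*=0$.

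Thus $M$ annihilates every cross product of classes $a_i\in\operatorname{im}(\phi^i_{A_i}|N_i)^*$, where the sets $A_i\supset B_i'$ are chosen independently. By (4), these cross products span $G$.

Steps 2 and 3 give $M^2=0$. By Lemma 1(ii), some $z\in Z_K$ satisfies $q(z)=\psi(p(z))$, and this point lies in $\bigcap_{i\in I_0}R_i$. ∎

In particular, (P) has an affirmative answer.

**COROLLARY 1.** *Let $(X,\Gamma)$ be a $G$-convex space and $F:X\multimap X$ a compact map such that*

(i) *each $F(x)$ is $G$-convex; and*

(ii) $X=\bigcup_{y\in X}\operatorname{Int}F^-(y)$.

*Then $F$ has a fixed point.*

A map $E:D\multimap X$ is a *KKM map* if $\Gamma_J\subset E(J)$ for all $J\in\langle D\rangle$. In the following intersection theorem, no value of $E$ needs to be compact.

**COROLLARY 2.** *Let $(X,D;\Gamma)$ be a $G$-convex space and $E:D\multimap X$ a KKM map with closed values. Suppose that one compact set contains $\Gamma_J$ for every $J\in\langle D\rangle$ with $E(J)\ne X$. Then $\bigcap_{y\in D}E(y)\ne\emptyset$.*

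*Proof.* Otherwise the sets $U_y=X\setminus E(y)$ cover $X$, and $F(x)=\bigcup\{\Gamma_J:x\in U_J\}$ defines a compact $\Phi$-map. A fixed point of $F$ lies in $\Gamma_J\setminus E(J)$ for some $J$, which is impossible. ∎

*Remarks.* 1. Theorem 1 contains [13, Theorem 2 and Corollary 4], the collectively fixed point theorem for compact spaces in [15], and the result for locally convex spaces in [9].

2. In comparison with [13, Theorem 3], compactness of the maps replaces the coercivity condition. For infinite $I$, no openness assumption on the product map is needed.

3. It is essential that the sets $B_i$ are chosen before $I_0$. This is what gives an exact solution for infinite $I$ without any closedness of the values of $F_i$ or $\Gamma_i$.

## 3. MAPS WITH A COMPACT ATTRACTOR

Let $q:Z\to X$ be a Vietoris function and $F:Z\multimap X$ a map. A *trajectory* is an infinite sequence $(z_k)$ in $Z$ with $q(z_{k+1})\in F(z_k)$ for all $k$. It *meets* a set $C\subset X$ if some $q(z_k)$ lies in $C$.

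A compact set $K\subset X$ is an *attractor* if every open set containing $K$ contains a closed subset of $X$ which all trajectories meet. This holds in each of the following cases:

- every trajectory meets $K$;
- $X$ is regular and, for every trajectory, the closure of $\{q(z_k)\}$ intersects $K$.

An attractor is nonempty, and every larger compact set is again an attractor. Since $q$ is closed, an attractor $K$ has the following property:

(A) For each open $V\supset Z_K$ there is a closed set $C\supset K$, met by all trajectories, such that $Z_C\subset V$.

Indeed, apply the definition to $X\setminus q(Z\setminus V)$, and add $K$ to the resulting closed set.

We first prove a lemma of linear algebra.

**LEMMA 2.** *Let $(M_A)$ be endomorphisms of a finite-dimensional vector space, indexed by a nonempty directed set $\mathcal A$, none of which is nilpotent. Let $A\mapsto A^+$ be any function from $\mathcal A$ to itself. Then there is a sequence $A_1,A_2,\dots$ such that, for all $k$,*
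$$A_{k+1}\ge A_k^+\quad\text{and}\quad M_{A_1}M_{A_2}\cdots M_{A_k}\ne0.$$

*Proof.* Among the spaces $\mathcal W_B=\operatorname{span}\{M_A:A\ge B\}$, choose one of least dimension and call it $\mathcal W$. By directedness, $\mathcal W\subset\mathcal W_B$ for every $B$.

Let $\mathcal J_m$ be the space of endomorphisms $P$ such that $PQ_1\cdots Q_m=0$ for all $Q_1,\dots,Q_m\in\mathcal W$. These spaces increase, so their union $\mathcal J$ equals $\mathcal J_m$ for some $m$. The identity is not in $\mathcal J$, because $\mathcal W$ contains a nonnilpotent element.

Let $P\notin\mathcal J$ and $B\in\mathcal A$. Then $PM_A\notin\mathcal J$ for some $A\ge B$. Otherwise $P\mathcal W\subset\mathcal J_m$, which gives $P\in\mathcal J_{m+1}=\mathcal J$. Starting from the identity, we can therefore choose the $A_k$ successively so that all the products lie outside $\mathcal J$. ∎

**THEOREM 2.** *Let $(X,D;\Gamma)$ be a $G$-convex space, $q:Z\to X$ a Vietoris function, and $F:Z\multimap X$ a $\Phi$-map with a compact attractor $K$. Suppose that one of the following holds:*

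(a) *$F(Z_K)\subset K$; or*

(b) *$\Gamma_A$ is compact for every $A\in\langle D\rangle$.*

*Then there exists a $\hat z\in Z$ with $q(\hat z)\in F(\hat z)$.*

*Proof.* Let $(U_y)$ be as in (1).

*Step 1.* We show that, after enlarging $K$ if necessary, there are a finite set $A_0\subset D$ and nonempty compact sets $B_y\subset U_y$, $y\in A_0$, such that
$$Z_K=\bigcup_{y\in A_0}B_y,\qquad\text{and}\qquad\Gamma_J\subset K\ \text{ whenever }J\in\langle A_0\rangle\text{ and }\bigcap_{y\in J}B_y\ne\emptyset.\tag{5}$$
In case (a), any closed shrinking of a finite subcover of $Z_K$ will do.

In case (b), choose a finite set $A_*$ with $Z_K\subset\bigcup_{y\in A_*}U_y$, and take $C$ from (A) for this union. For $y\notin A_*$, replace $U_y$ by $U_y\setminus Z_C$. We still have an open cover satisfying (1).

For a compact set $L\subset X$, a *system on $L$* is a family $(B_y)_{y\in D}$ of compact sets $B_y\subset U_y\cap Z_L$, only finitely many of them nonempty, whose interiors relative to $Z_L$ cover $Z_L$. Systems exist by compactness.

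A system on $L$ extends to a system $(B'_y)$ on any compact $L'\supset L$ so that $B'_y\cap Z_L=B_y$. Indeed, each $z\in Z_{L'}$ has a compact neighborhood $Q$ in $Z_{L'}$ with $Q\subset U_y$ and $Q\cap Z_L\subset B_y$ for some $y$. For $z\in Z_L$, choose $y$ with $z$ in the relative interior of $B_y$; for $z\notin Z_L$, choose $Q$ disjoint from $Z_L$. Cover $Z_{L'}$ by the interiors of finitely many such $Q$, and add each to its $B_y$.

Given a system on $L$, put
$$R(z)=\bigcup\Big\{\Gamma_J:z\in\bigcap_{y\in J}B_y\Big\}\subset F(z)\qquad\text{for }z\in Z_L.$$
By (b), $R$ has compact graph. Extending the system does not change $R$ on $Z_L$.

Start with a system on $L_0=K\cup\bigcup_{J\in\langle A_*\rangle}\Gamma_J$, and extend it successively to the compact sets $L_{j+1}=L_j\cup R(Z_{L_j})$. Let $E_j$ be the union of the sets $B_y$, $y\notin A_*$, of the system on $L_j$. It is compact and disjoint from $Z_C$.

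Suppose that $x\in L_{j+1}\setminus L_j$. Then $x\in R(z_j)$ for some $z_j\in Z_{L_j}$. We have $z_j\in E_j$, since otherwise $R(z_j)\subset L_0$. If $j>0$, we also have $q(z_j)\notin L_{j-1}$, since otherwise $x\in L_j$. Repeating the argument with $q(z_j)$ in place of $x$, we obtain $z_0,\dots,z_j$ with
$$z_k\in E_k\quad(k\le j),\qquad q(z_{k+1})\in R(z_k)\quad(k<j).$$
If this occurred for every $j$, compactness of $\prod_kE_k$ would give a trajectory which does not meet $C$. Hence $L_{j+1}=L_j$ for some $j$. Replace $K$ by $L_j$. The nonempty members of its system satisfy (5).

*Step 2.* Choose open sets $V_y$ with $B_y\subset V_y\subset U_y$, $y\in A_0$, so that $\bigcap_{y\in J}V_y=\emptyset$ whenever $\bigcap_{y\in J}B_y=\emptyset$. This is possible because, for each such $J$, the compact box $\prod_{y\in J}B_y$ misses the closed diagonal of $Z^J$, and so has an open box neighborhood which misses it.

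Let $N\subset\Delta_{A_0}$ be the nerve of $(V_y)$, and let $p:Z_K\to N$ be subordinate to $(V_y)$. Let $\mathcal A$ be the directed set of finite subsets of $D$ containing $A_0$. By (5), $\phi_A(N)\subset K$ for all $A\in\mathcal A$. Let $M_A$ be the operator of Lemma 1 for $p$ and $\phi_A|N$.

If some $M_A$ is nilpotent, Lemma 1(ii) and (2) finish the proof. Assume that none is.

Apply (A) anew, to obtain a closed set $C\supset K$, met by all trajectories, with $Z_C\subset\bigcup_yV_y$. For $A\in\mathcal A$, cover the compact set $Z(A)=q^{-1}(\phi_A(\Delta_A))$ by the sets $V_y$, $y\in A_0$, and finitely many sets $U_y\setminus Z_C$, $y\in D$. Take a partition of unity whose closed supports lie in these sets. Adding the functions with the same label $y$, we get a set $A^+\in\mathcal A$ and a function
$$r_A:Z(A)\to\Delta_{A^+}$$
subordinate to $(U_y)$. Let $E(A)$ be the union of the closed supports belonging to the sets $U_y\setminus Z_C$. It is compact and disjoint from $Z_C$. Outside $E(A)$, the function $r_A$ is subordinate to $(V_y)$, and so takes values in $N$.

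By Lemma 2, choose $A_1,A_2,\dots$ with $A_{k+1}\supset A_k^+$ and
$$M_{A_1}\cdots M_{A_k}\ne0\qquad\text{for all }k.\tag{6}$$

*Step 3.* Let $W_k$ be the compact space of all strings $(t_1,z_1,\dots,t_k,z_k,t_{k+1})$ with $t_1\in\Delta_{A_1}$ and
$$q(z_j)=\phi_{A_j}(t_j),\qquad t_{j+1}=r_{A_j}(z_j)\qquad(1\le j\le k).$$
The projections $W_1\to\Delta_{A_1}$ and $W_{k+1}\to W_k$ are pullbacks of $q$. By Theorem 0(a), $W_k$ is acyclic. Likewise, on $W_k^0=\{t_1\in N\}\subset W_k$, the function $t_1:W_k^0\to N$ induces an isomorphism.

The strings with $z_j\in E(A_j)$ for all $j\le k$ form an inverse sequence of compact sets. If all of these sets were nonempty, their inverse limit would give, by (2), a trajectory which does not meet $C$. So there is a $k$ such that every string in $W_k$ has $z_j\notin E(A_j)$, and hence $t_{j+1}\in N$, for some $j\le k$.

Moreover, $t_j\in N$ implies $z_j\in Z_K\subset Z_C$, and therefore $t_{j+1}\in N$. Consequently $t_{k+1}$ maps the whole acyclic space $W_k$ into $N$. Its restriction to $W_k^0$ thus induces zero on $\widetilde H(N)$.

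On $W_k^0$, every $t_j$ lies in $N$ and every $z_j$ lies in $Z_K$. There $t_{j+1}=r_{A_j}z_j$ is homotopic in $N$ to $pz_j$. Lemma 1(i) gives $t_{j+1}^*=t_j^*M_{A_j}$, so
$$0=t_{k+1}^*=t_1^*M_{A_1}\cdots M_{A_k}.$$
Since $t_1^*$ is injective, this contradicts (6). ∎

**COROLLARY 3.** *Let $(X,D;\Gamma)$ be a $G$-convex space and $F:X\multimap X$ a $\Phi$-map. If some iterate $F^n$ is compact, then $F$ has a fixed point.*

*Proof.* Replacing $F$ by its submap $x\mapsto\bigcup\{\Gamma_J:x\in U_J\}$, we may assume that $F$ has open fibers. Then $F(\overline L)=F(L)$ for every $L\subset X$. The compact set $K=\overline{F^n(X)}$ is met by every trajectory, and $F(K)=F^{n+1}(X)\subset K$. Apply Theorem 2(a) with $q=\mathrm{id}$. ∎

Theorem 2(b) gives the following alternative.

**COROLLARY 4.** *Let $X$ be a nonempty convex subset of a t.v.s., and let $F:X\multimap X$ have convex values and open fibers. Then either $F$ has a fixed point or, for each compact $K\subset X$, there is a sequence with $x_{k+1}\in F(x_k)$ whose closure misses $K$.*

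*Remark.* For locally compact maps of absolute neighborhood retracts, fixed point theorems with a compact attractor are classical; see [11, 14]. We do not know whether Theorem 2 holds when both (a) and (b) are omitted.

## 4. GENERALIZED QUASI-EQUILIBRIUM PROBLEMS

Theorem 1 gives solutions of arbitrary systems of GQEPs with compact, open-fibered constraint maps.

**THEOREM 3.** *Let $(X_i,\Gamma_i)_{i\in I}$ be any family of $G$-convex spaces, $X=\prod_iX_i$, $Y$ a space, and $T:X\multimap Y$ an acyclic map. For each $i\in I$, let $S_i:X\multimap X_i$ be a compact map, $C_i\subset X$ a closed set, and $f_i:X\times Y\times X_i\to\overline{\mathbb R}$ a function such that*

(i) *$S_i$ has $G$-convex values and open fibers, and $\{x:x_i\in S_i(x)\}\subset C_i$;*

(ii) *for each $u\in X_i$, the set $\{(x,y)\in\operatorname{Gr}(T):f_i(x,y,u)<0\}$ is open in $\operatorname{Gr}(T)$; and*

(iii) *for each $(x,y)\in\operatorname{Gr}(T)$, the set $\{u:f_i(x,y,u)<0\}$ is $G$-convex and does not contain $x_i$.*

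*Then there exist an $\hat x\in\bigcap_iC_i$ and a $\hat y\in T(\hat x)$ such that*
$$f_i(\hat x,\hat y,u)\ge0\qquad\text{for all }i\in I\text{ and }u\in S_i(\hat x).$$

*Proof.* Let $Z=\operatorname{Gr}(T)$, with projection $q$ onto $X$. Choose compact sets $K_i\supset S_i(X)$ and put $K=\prod_iK_i$. For $z=(x,y)\in Z$, consider the possibly empty $G$-convex set
$$P_i(z)=\{u\in S_i(x):f_i(x,y,u)<0\}.$$
The fibers of $P_i$ are open. Hence so is the set $O_i=\{z:q(z)\notin C_i\text{ or }P_i(z)\ne\emptyset\}$.

Suppose that there is no solution. Then the sets $O_i$ cover $Z$. Choose compact sets $E_i\subset O_i$, only finitely many of them nonempty, which cover $Z_K$. Put $E_i'=E_i\cap q^{-1}(C_i)$ and
$$F_i(z)=\begin{cases}P_i(z),&z\in E_i',\\ S_i(q(z)),&z\notin E_i'.\end{cases}$$
Then $F_i$ is compact and has nonempty $G$-convex values. Its fibers
$$F_i^-(u)=P_i^-(u)\cup\big(q^{-1}(S_i^-(u))\setminus E_i'\big)$$
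are open. Theorem 1 gives a point $z=(x,y)$ with $x_i\in F_i(z)\subset S_i(x)$ for all $i$. Thus $x\in K\cap\bigcap_iC_i$, and so $z\in E_i'$ for some $i$. For this $i$ we have $f_i(x,y,x_i)<0$, contrary to (iii). ∎

Write $\overline S_i(x)=\overline{S_i(x)}$.

**COROLLARY 5.** *Let $X_i$, $Y$, and $T$ be as in Theorem 3. Suppose that, for each $i\in I$,*

(i) *$S_i:X\multimap X_i$ is compact, has $G$-convex values and open fibers, and $\overline S_i$ is u.s.c.; and*

(ii) *$f_i$ is u.s.c., $G$-quasi-convex in its last variable, and $f_i(x,y,x_i)\ge0$ for $y\in T(x)$.*

*Then there exist an $\hat x\in X$ and a $\hat y\in T(\hat x)$ such that, for all $i\in I$,*
$$\hat x_i\in\overline S_i(\hat x)\quad\text{and}\quad f_i(\hat x,\hat y,u)\ge0\quad\text{for all }u\in\overline S_i(\hat x).$$

*Proof.* The map $\overline S_i$ is u.s.c. with compact values, so $C_i=\{x:x_i\in\overline S_i(x)\}$ is closed. Apply Theorem 3. The inequality passes to $\overline S_i(\hat x)$ because $f_i$ is u.s.c. ∎

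We also obtain a Nash theorem in which the strategies need not be confined to compact $G$-convex sets.

**COROLLARY 6.** *Let $(X_i,\Gamma_i)_{i\in I}$ be $G$-convex spaces and $X=\prod_iX_i$. Let $g_i:X\to\mathbb R$ be continuous and $G$-quasi-concave in $x_i$, with $v_i(x):=\sup_ug_i(u,x_{-i})$ finite. Suppose that, for each $i$, there is an $\varepsilon_i>0$ for which the map*
$$S_i(x)=\{u\in X_i:g_i(u,x_{-i})>v_i(x)-\varepsilon_i\}$$
*is compact. Then the game $(X_i,g_i)_{i\in I}$ has a Nash equilibrium.*

*Proof.* The supremum defining $v_i$ can be taken over a fixed compact set. Hence $v_i$ is continuous and $S_i$ has open fibers. Apply Theorem 3 with $Y$ a point, $C_i=X$, and $f_i(x,y,u)=g_i(x)-g_i(u,x_{-i})$. It gives $g_i(\hat x)\ge v_i(\hat x)$ for all $i$. ∎

For a single problem, compactness of the constraint map can be replaced by a condition on sequences. We drop the index $i$. An infinite sequence $(x_k,y_k)$ in $\operatorname{Gr}(T)$ is *improving* if $x_{k+1}\in S(x_k)$ for all $k$, and $f(x_k,y_k,x_{k+1})<0$ whenever $x_k\in C$.

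**THEOREM 4.** *Let $(X,\Gamma)$ be a regular $G$-convex space in which every $\Gamma_A$ is compact; for example, a convex subset of any t.v.s. Let $T$, $S$, $C$, and $f$ satisfy the hypotheses of Theorem 3 for a single index, except that $S$ need not be compact. Suppose that one compact set intersects the closure of $\{x_k\}$ for every improving sequence. Then the conclusion of Theorem 3 holds.*

*Proof.* Suppose not, and use the notation of the proof of Theorem 3. Put $F(z)=P(z)$ if $q(z)\in C$, and $F(z)=S(q(z))$ otherwise. Then $F$ has nonempty $G$-convex values and open fibers. Its trajectories are exactly the improving sequences. By Theorem 2(b), $x\in F(x,y)$ for some $(x,y)\in Z$. Then $x\in S(x)$, so $x\in C$ and $f(x,y,x)<0$, a contradiction. ∎

*Remarks.* 1. For compact $X$, a single index, and single-valued $T$, Corollary 5 gives [13, Theorem 4 and Corollary 5].

2. Corollary 5 shares with [13, Theorem 5] the noncompact domain and the acyclic map, while $X$ has no linear structure and $Y$ is arbitrary. It does not contain that theorem, whose constraint map need not have open fibers.

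## 5. EXAMPLES

If the functions $\phi_A$ are dropped from the definition of a $G$-convex space, one obtains an *abstract convex space*. It is a *KKM space* [18] if the values of every KKM map have the finite intersection property whenever they are all closed or all open. Much of the theory of $G$-convex spaces extends to KKM spaces [18]. Theorem 1 does not.

**EXAMPLE 1.** *There is a KKM space with a compact $\Phi$-map which has no fixed point.*

Let $X=\mathbb{RP}^\infty$, triangulated so that $K=\mathbb{RP}^1$ is a subcomplex. Let $D$ be the vertex set and $U_y$ the open star of $y$. Put
$$\Gamma_J=\begin{cases}K\setminus U_J,&\text{if }J\text{ spans a simplex},\\ X,&\text{otherwise.}\end{cases}$$
These sets are nonempty and closed. Let $J(x)$ be the vertex set of the smallest simplex containing $x$. Then $F(x)=K\setminus U_{J(x)}$ satisfies (1), is compact, and has no fixed point.

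We verify that $(X,D;\Gamma)$ is a KKM space. Let $A\in\langle D\rangle$, and let $E(y)$, $y\in A$, be closed sets with $\Gamma_J\subset E(J)$ for all $J\in\langle A\rangle$. Suppose that their intersection is empty, and take $p:X\to\Delta_A$ subordinate to their complements.

For each $x$ we have $x\notin\Gamma_{\operatorname{supp}p(x)}$, so $\operatorname{supp}p(x)$ spans a simplex. Thus $p$ can be regarded as a function from $X$ into a finite subcomplex of $X$. If $x\in K$ and $y\in\operatorname{supp}p(x)$, then $x\notin\Gamma_{\{y\}}$, which means $y\in J(x)$. Hence $p|K$ is homotopic to the inclusion.

Now $H^*(X;\mathbb Z_2)=\mathbb Z_2[w]$, where $w$ has degree one and is nonzero on $K$. Therefore $p^*w=w$, and $p^*(w^n)\ne0$ for all $n$. This is impossible for a function into a finite subcomplex.

The open case reduces to the closed one. By normality, the finite open cover $(E(y))_{y\in J}$ of each closed set $\Gamma_J$, $J\in\langle A\rangle$, has a closed shrinking. For each $y$, take the union of the finitely many closed subsets of $E(y)$ so obtained.

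**EXAMPLE 2.** *In Corollary 1, it is not enough that all values intersect one compact set, even in a normed space.*

Let $v_n=e_n/n\in\ell^2$, $K=\{0,v_1,v_2,\dots\}$, and $X=\operatorname{co}K$. Write $x=\sum_n\lambda_n(x)v_n$, and put
$$F(x)=\operatorname{co}\{v_n:\lambda_n(x)<2^{-n}\}.$$
Each value intersects the compact set $K$, and the fibers are open. A fixed point would give $1=\sum_n\lambda_n(x)<1$.

**EXAMPLE 3.** *In Theorem 2(b), the attractor cannot be replaced by the requirement that each trajectory lie in some compact set.*

Let $X$ be the simplicial complex on $D=\{\pm e_1,\pm e_2,\dots\}$ whose simplices are the finite sets containing no antipodal pair. This is the sphere $S^\infty$. Being contractible, it is the image of a retraction $r$ of the full simplex on $D$. The compact sets $\Gamma_A=r(\Delta_A)$ make it a $G$-convex space.

Let $\sigma(x)$ be the smallest simplex containing $x$, and put $F(x)=-\sigma(x)$. This is a $\Phi$-map, with $U_y$ the open star of $-y$. It has no fixed point, although every trajectory starting at $x$ stays in $\sigma(x)\cup(-\sigma(x))$.
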